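# Pricing for MHR and λ-Regular Distributions from Auctions of the Wrong Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study anonymous pricing of a single item for $n$ i.i.d. bidders. The seller knows only the regularity class of their distribution and the exact expected revenue of the second-price auction for each market size in a finite set $M$. Giannakopoulos, Poças and Zhu showed that $M=\{n\}$ suffices for asymptotically optimal revenue under a monotone hazard rate (MHR). We give matching upper and lower bounds for arbitrary $M$. They depend on two numbers: the sum $U$ of $m-1$ over the known sizes $m\le n$, and the reciprocal $D$ of the sum of $1/(m-1)$ over the known sizes $m>n$.

For $\lambda$-regular distributions with $0<\lambda\le1$, the best approximation ratio of a deterministic price is
$$\max\Big\{1,\ \min\big\{(n/U)^{\lambda},\ (D/n)^{\lambda/(1+\lambda)}\big\}\Big\},$$
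up to factors depending only on $\lambda$. For MHR distributions we find the exact limit. If $U=n^{\alpha+o(1)}$ and $D=n^{\beta+o(1)}$ with $0\le\alpha<1<\beta<\infty$, the best guaranteed fraction of the optimal revenue tends to $1-(1-\alpha)(\beta-1)/(\beta-\alpha)$. We prove corresponding tight bounds for random prices. The lower bounds come from families of continuous $\lambda$-regular distributions that have identical auction revenues at all sizes in $M$ but require different prices at size $n$.

## 1 Introduction

A seller has one item and $n$ potential buyers, whose private values are drawn independently from a distribution $F$. If $F$ is regular, a second-price auction with a reserve maximizes her expected revenue [15]. She may prefer to collect no bids and just name a price at which anybody can buy. This is *anonymous pricing*, and its cost is well understood. Giannakopoulos, Poças and Zhu [12] showed that its worst-case approximation ratio over $\lambda$-regular distributions tends to an explicit constant $\Lambda(\lambda)$ as $n$ grows. The constant is $1$ for MHR distributions ($\lambda=0$) and $e/(e-1)$ for regular ones ($\lambda=1$).

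Their price also needs very little information. It is a fixed multiple of $\nu_n$, the expected second-highest of $n$ values, which is the expected revenue of a second-price auction without reserve. A seller who has been running auctions can therefore switch to a posted price using only her average revenue. However, those auctions must have had exactly $n$ bidders.

We ask how far this requirement can be relaxed. Suppose that the seller knows $\nu_m$ for every $m$ in an arbitrary finite set $M$. One might expect her guarantee to be governed by the element of $M$ closest to $n$. In fact, *the sizes of the smaller markets add up, and so do the reciprocals of the sizes of the larger markets*. Our main result is a construction showing that no pricing rule can get more out of the data than these two sums allow.

### 1.1 Related Work

For a known regular distribution, anonymous pricing has tight ratio $e/(e-1)$ [6, 9]. The closest work to ours is [12]. Jin, Li and Qi [14] later determined the worst MHR ratio over all $n$, which is about $1.27$. Correa, Livanos, Pizarro and Verdugo [8] study a fixed distribution in a growing market under an extreme value condition.

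Selling with partial information has been studied when the seller knows some moments [5, 11], or the probability of sale at one price [1]. In recent work of Tang and Wang [20], she knows the distribution of one order statistic. Bachrach, Chen, Talgam-Cohen, Yang and Zhang [2] find robustly optimal auctions when she knows the expected second-highest value in the market at hand. Chawla, Hartline and Nekipelov [7] infer the revenue of one auction format from the bids in another. We are not aware of earlier tight bounds for pricing from the expected revenues at an arbitrary set of market sizes.

It is classical that Müntz's theorem governs which *infinite* sequences of expected order statistics determine a distribution; see Huang [13]. Our results are a finite, quantitative counterpart under shape constraints. Several of our tools are borrowed:

- Papadatos [17] relates expected maxima to Bernstein functions, and Lemma 3.3 is a version of this for auction revenue.
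- Comparisons like Lemma 3.2 go back to Barlow and Proschan [3].
- The duality between polynomial inequalities and moment matching is a standard source of lower bounds in statistics; see Wu and Yang [21]. The inequality that we need is Newman's [16].
- The price lottery in Section 4.1 is the standard one for a value known to lie in an interval [10].

### 1.2 Our Results

With the conventions $1/0=\infty$ and $1/\infty=0$, define
$$U=\sum_{m\in M,\ m\le n}(m-1),\qquad D=\Big(\sum_{m\in M,\ m>n}\frac1{m-1}\Big)^{-1}. \tag{1}$$

In Section 4 we treat MHR distributions. We let $M$ depend on $n$ and assume that the limits
$$\alpha=\lim_{n\to\infty}\frac{\ln\min\{1+U,n\}}{\ln n}\in[0,1],\qquad \beta=\lim_{n\to\infty}\frac{\ln\max\{D,n\}}{\ln n}\in[1,\infty] \tag{2}$$
exist, as they always do along a subsequence. Put
$$r=1-\Big(\frac1{1-\alpha}+\frac1{\beta-1}\Big)^{-1}. \tag{3}$$
In Section 5 we treat $0<\lambda\le1$. There the bounds hold for all $n$ and $M$, in terms of
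$$A=\max\Big\{1,\ \min\big\{(n/U)^{\lambda},\ (D/n)^{\lambda/(1+\lambda)}\big\}\Big\}. \tag{4}$$
When the revenues $\nu_m$, $m\in M$, are known exactly, the best approximation ratios are as follows.

| | Deterministic price | Random price | Theorems |
|---|---|---|---|
| MHR, limit as $n\to\infty$ | $1/r$ | $1+\ln(1/r)$ | 4.1, 4.2 |
| $0<\lambda\le1$ | $\Theta_\lambda(A)$ | $\Theta_\lambda(1+\ln A)$ | 5.1, 5.2 |

For fixed $\lambda>0$, the ratio is thus bounded exactly when $U/n+n/D$ stays away from zero. When this quantity tends to infinity, the seller even attains the full-information limit $\Lambda(\lambda)$ (Corollary 5.3). Here are three examples.

- If $M=\{2,\dots,m\}$ with $m\le n$, a bounded ratio requires $m=\Omega(\sqrt n)$, and $m=\omega(\sqrt n)$ gives $\Lambda(\lambda)$.
- If $M=\{2,4,8,\dots,m\}$ with $m\le n$, the whole set is worth no more than its largest element, up to constant factors.
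- If $M=\{m,\dots,2m\}$ with $m>n$, then $D<2$. The limit $\Lambda(\lambda)$ is attained however large $m$ is.

#### 1.2.1 Techniques

For a regular distribution, $\nu_{k+1}$ is a nonnegative mixture of the functions $1$, $k$ and $1-e^{-ku}$ with $u>0$. We use this to show that Richardson extrapolation of the known revenues to infinitely many bidders estimates, within an absolute constant factor, the revenue of a market whose size is the *sum* of the known sizes.

For the lower bounds, we alter the distribution near the quantile $1/n$ and then cancel the effect on every known revenue. The correction must be small and must preserve $\lambda$-regularity. By duality, its existence follows from an inequality for exponential sums. We prove that inequality by removing the large markets with a convolution kernel of width $1/D$ and applying Newman's inequality to the small ones.

## 2 Model and Notation

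There are $n\ge2$ bidders with i.i.d. values from $F$, which has a density and is supported on an interval of $[0,\infty)$. Its *quantile function* is $v(q)=F^{-1}(1-q)$, and its *revenue curve* is $R(q)=qv(q)$. Values at $q=0$ and $q=1$ are understood as limits. A price $p$ earns
$$\mathrm{Price}(F,n,p)=p\,[1-F(p)^n]\le p\,n\,(1-F(p)).$$
The optimal auction revenue is $\mathrm{Myerson}(F,n)$. The expected second-highest of $m\ge2$ values is
$$\nu_m=\nu_m(v)=m(m-1)\int_0^1 v(q)\,q(1-q)^{m-2}\,dq .$$
We also apply this linear formula to functions that are not quantile functions.

Fix a finite nonempty set $M\subseteq\{2,3,\dots\}$. The *record* of $v$, or of $F$, is the vector $(\nu_m(v))_{m\in M}$. We write $v\equiv v'$ if two functions have the same record. A *pricing rule* $\pi$ is any map from records to prices, and it may depend on $n$, $\lambda$ and $M$. We study
$$\mathrm{APX}(n,\lambda,M)=\inf_\pi\ \sup_{F\ \lambda\text{-regular}}\ \frac{\mathrm{Myerson}(F,n)}{\mathrm{Price}(F,n,\pi(\text{record of }F))}.$$
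The quantity $\mathrm{RAPX}(n,\lambda,M)$ is defined in the same way for rules that output a random price, with the expected revenue in the denominator. Both ratios are at least $1$.

It is convenient to shift the sizes by one. Let $K=\{m-1:m\in M\}$, $K^-=\{k\in K:k<n\}$ and $K^+=K\setminus K^-$. For $S\subseteq K$ put
$$U_S=\sum_{k\in S}k,\qquad D_S=\Big(\sum_{k\in S}1/k\Big)^{-1},$$
so that $U=U_{K^-}$ and $D=D_{K^+}$. We write $H_m$ for the $m$-th harmonic number and $x^+$ for $\max\{x,0\}$.

### 2.1 λ-Regular Distributions

For $\lambda\in[0,1]$, the distribution $F$ is *$\lambda$-regular* if $\lambda x-(1-F(x))/F'(x)$ is nondecreasing on its support. The classes grow with $\lambda$, from MHR at $\lambda=0$ to regular at $\lambda=1$. Define
$$s=s(q)=\frac{q^{-\lambda}-1}{\lambda}\quad(\lambda>0),\qquad s=s(q)=\ln\frac1q\quad(\lambda=0).$$
By [18, Proposition 1], $F$ is $\lambda$-regular exactly when $s(1-F(x))$ is convex on the support. Equivalently, $v$ is a concave function of $s$.

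Let $\mathcal C_\lambda$ be the convex cone of functions on $(0,1)$ that are nonnegative, nondecreasing and concave as functions of $s$. The function $1-q$ lies in this cone and is strictly increasing in $s$. Hence, **for every $w\in\mathcal C_\lambda$, the function $w(q)+1-q$ is the quantile function of a continuous $\lambda$-regular distribution.** All our hard instances have this form.

## 3 Preliminaries

### 3.1 Revenue as a Function of the Market Size

We use the following known bounds. The first is due to Bulow and Klemperer [4]. The other two are special cases of the tail bounds in [12, Sections 3.2 and 3.3].

**Lemma 3.1.** *Let $F$ be regular.*

1. $\mathrm{Myerson}(F,n)\le\nu_{n+1}$.
2. *$1-F(\nu_m)\ge1/m$ for every $m\ge2$.*
3. *If $F$ is MHR and $c\in[0,1]$, then $1-F(c\nu_n)\ge e^{-c(H_n-1)}$.*

Let $\sigma_m=\nu_m(s)$, and set $\nu_1=\sigma_1=0$. Direct integration gives $\sigma_m=H_m-1$ for $\lambda=0$. For $\lambda>0$ and $m\ge2$ it gives
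$$\sigma_m=\frac1\lambda\Big(\prod_{j=2}^m(1-\lambda/j)^{-1}-1\Big)=\Theta_\lambda(m^\lambda).$$

**Lemma 3.2.** *For $v\in\mathcal C_\lambda$, the points $(\sigma_m,\nu_m)$, $m\ge1$, lie on a nondecreasing concave curve. In particular, $\nu_m\le\nu_{m'}\le(\sigma_{m'}/\sigma_m)\,\nu_m$ for $2\le m\le m'$.*

*Proof.* Write $v=W(s)$ and regard $q$ as a function of $s$. Going from $m$ to $m+1$ bidders increases the probability that at least two quantiles are below $q$ by $mq^2(1-q)^{m-1}$. Therefore
$$\nu_{m+1}-\nu_m=\int_0^\infty W'(s)\,mq^2(1-q)^{m-1}\,ds,$$
with an additional term $W(0)\ge0$ when $m=1$.

Apart from that term, the slope $(\nu_{m+1}-\nu_m)/(\sigma_{m+1}-\sigma_m)$ is the mean of $W'$ under the density proportional to $q^2(1-q)^{m-1}$. Increasing $m$ reweights this density by $1-q$, which increases with $s$. Since $W'$ is nonnegative and nonincreasing, so are the slopes. ∎

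For $\lambda=1$ we have $\sigma_m=m-1$. Thus $\mathrm{Myerson}(F,n)\le\frac n{n-1}\nu_n$ for every regular $F$.

From now on, $u>0$ and $\tau\in(0,1)$ are related by $\tau=1-e^{-u}$. Define
$$t_u(q)=\min\Big\{1,\ \frac{\tau}{1-\tau}\cdot\frac{1-q}{q}\Big\}.$$

**Lemma 3.3.** *For integers $k\ge1$ we have $\nu_{k+1}(t_u)=1-e^{-ku}$. If $R(q)=qv(q)$ is nonnegative and concave, or belongs to $C^2[0,1]$, then $\nu_{k+1}(v)=b(k)$, where*
$$b(x)=R(1)+R(0)\,x+\int_0^\infty(1-e^{-xu})\,\rho(du) \tag{5}$$
*and $\rho$ is the image of the measure $-(1-\tau)R''(d\tau)$ under $\tau\mapsto u$.*

*Proof.* The function $qt_u(q)$ vanishes at $0$ and $1$, and its second derivative is $-\delta_\tau/(1-\tau)$. The function $G(q)=(1-q)-(1-q)^{k+1}$ also vanishes at both ends, and $-G''=k(k+1)(1-q)^{k-1}$. Two integrations by parts give $\nu_{k+1}(t_u)=G(\tau)/(1-\tau)=1-e^{-ku}$.

Next, Green's formula on an interval reads
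$$R(q)=R(1)q+R(0)(1-q)-\int_{(0,1)}\min\{q(1-\tau),\tau(1-q)\}\,R''(d\tau).$$
Dividing by $q$ gives $v=R(1)+R(0)\frac{1-q}q+\int t_u\,\rho(du)$. Now apply $\nu_{k+1}$, which maps $\frac{1-q}q$ to $k$. ∎

For a regular distribution, $\rho\ge0$. Then (5) defines an analytic function on the open right half-plane, which is positive, nondecreasing and concave on $(0,\infty)$. Let $\tilde b(x)$ be the expression (5) with $\min\{1,xu\}$ in place of $1-e^{-xu}$. Since $e/(e-1)<8/5$,
$$b(x)\le\tilde b(x)\le\tfrac85\,b(x)\qquad(x>0). \tag{6}$$

### 3.2 What the Record Reveals

For $x>0$ let $I(x)=\sum_{k\in K}\min\{k/x,\,x/k\}$. Let $\underline b(x)$ be the infimum of $b(x)$ over all regular distributions with the given record. This number is available to the seller.

**Lemma 3.4.** *For every regular distribution and every $x>0$,*
$$\big(1-14e^{-2I(x)}\big)\,b(x)\le\underline b(x)\le b(x).$$

*Proof.* Let $\operatorname{Re}\zeta>0$. From $|1-e^{-\zeta u}|\le\min\{2,|\zeta|u\}$ we get $|b(\zeta)|\le2\max\{1,|\zeta|/x\}\,\tilde b(x)$. Also $|\zeta+x|\ge\max\{x,|\zeta|\}$. By (6),
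$$\Big|\frac{2x\,b(\zeta)}{\zeta+x}\Big|\le7b(x).$$

Let $b_*$ belong to another regular distribution with the same record and with $b_*(x)\le b(x)$. The analytic function $2x(b(\zeta)-b_*(\zeta))/(\zeta+x)$ is bounded by $14b(x)$ and vanishes on $K$. By the maximum principle, dividing it by the Blaschke product $\prod_{k\in K}\frac{\zeta-k}{\zeta+k}$ preserves this bound. At $\zeta=x$ we obtain
$$b(x)-b_*(x)\le14\,b(x)\prod_{k\in K}\frac{|x-k|}{x+k}\le14\,e^{-2I(x)}\,b(x),$$
because $\frac{1-y}{1+y}\le e^{-2y}$ on $[0,1]$. ∎

The next lemma gives two explicit estimates. The first interpolates the data by a polynomial in $1/k$ and evaluates it at zero.

**Lemma 3.5.** *For a regular distribution and a nonempty set $S\subseteq K$, let*
$$P_S=\sum_{k\in S}\nu_{k+1}\prod_{j\in S\setminus\{k\}}\frac{k}{k-j},\qquad Q_S=D_S\sum_{k\in S}\frac{\nu_{k+1}}k\prod_{j\in S\setminus\{k\}}\frac j{j-k}.$$
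*Then $\frac15b(U_S)\le P_S\le4b(U_S)$ and $\frac12b(D_S)\le Q_S\le2b(D_S)$.*

*Proof.* Call the two products $\omega_k$ and $\omega_k'$. Let $\xi_k$, $k\in S$, be independent standard exponential variables, and put
$$Z=U_S^{-1}\sum_k k\xi_k,\qquad Z'=D_S\sum_k\xi_k/k .$$
Both have mean $1$ and second moment at most $2$. Since $\min\{1,t\}\ge t-t^2/4$, both $\mathbb E\min\{1,Z\}$ and $\mathbb E\min\{1,Z'\}$ are at least $1/2$. Consequently, for $y\ge0$,
$$\mathbb E\min\{1,yZ\}\ \text{ and }\ \mathbb E\min\{y,Z'\}\ \text{ lie in }\ \big[\tfrac12\min\{1,y\},\ \min\{1,y\}\big]. \tag{7}$$

Expanding its Laplace transform in partial fractions shows that $U_SZ$ has density $\sum_k\omega_kk^{-1}e^{-t/k}$. In particular, $\sum\omega_k=1$ and $\sum\omega_kk=U_S$. Let
$$\psi(t)=-\sum_{j\ge1}\frac{(-t)^j}{(j!)^2}=1-J_0(2\sqrt t),$$
where $J_0$ is the Bessel function. Termwise integration gives $\mathbb E\,\psi(uk\xi_k)=1-e^{-ku}$, so
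$$\sum_k\omega_k(1-e^{-ku})=\mathbb E\,\psi(uU_SZ).$$
We have $\frac25\min\{1,t\}\le\psi(t)\le2\min\{1,t\}$. For $t\le1$ this follows from the alternating series. For $t\ge1$ it follows from $|J_0(x)|\le\sqrt{2/(\pi x)}$ [19, Theorem 7.31.2]. By (5) and (7), $\frac15\tilde b(U_S)\le P_S\le2\tilde b(U_S)$.

Similarly, $\Pr[Z'/D_S>t]=\sum_k\omega_k'e^{-kt}$. This gives $\sum\omega'_k=1$ and $D_S\sum\omega_k'/k=1$. Integrating over $t\in[0,u]$ gives
$$D_S\sum_k\omega_k'\,\frac{1-e^{-ku}}k=\mathbb E\min\{D_Su,Z'\}.$$
Hence $\frac12\tilde b(D_S)\le Q_S\le\tilde b(D_S)$. Both claims now follow from (6). ∎

### 3.3 What the Record Hides

**Newman's inequality [16].** *If $S$ is a finite set of positive integers and $P(x)=c_0+\sum_{k\in S}c_kx^k$ is real, then*
$$\max_{[0,1]}|xP'(x)|\le11\Big(\sum_{k\in S}k\Big)\max_{[0,1]}|P(x)|.$$

We consider perturbations $w$ for which $R(q)=qw(q)$ belongs to $C^3[0,1]$ and vanishes at both endpoints. The measure in Lemma 3.3 then has a density, also denoted by $\rho$, and
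$$\rho(u)=-(1-\tau)^2R''(\tau),\qquad \int_0^\infty\rho=R'(0)=w(0). \tag{8}$$
Let $V=|\rho(0)|+\int_0^\infty|\rho'|$. The following lemma underlies all our lower bounds.

**Lemma 3.6 (Cancellation).** *Let $w$ be as above, let $\lambda\in[0,1]$ and $L\ge1$, and let $B>0$ satisfy*
$$B\ge33\int_0^\infty\min\{1,Uu\}\,|\rho(u)|\,du+\frac{5V}D+5\Big(\frac LD\Big)^{\lambda}|w(0)|. \tag{9}$$
*The last two terms are omitted if $D=\infty$. Then there are $w^+,w^-\in\mathcal C_\lambda$ with $w+w^-\equiv w^+$ and*
$$w^\pm(q)\le\begin{cases}\dfrac{2B}\lambda\max\{1,(Lq)^{-\lambda}\},&\lambda>0,\\[2mm] 2B\,\big(1+\ln(1/q)\big),&\lambda=0.\end{cases}$$

*Proof.* Put $\ell(u)=\max\{1,(Lu)^{-\lambda}\}$. We first show that
$$\Big|\int_0^\infty f\rho\Big|\le B\quad\text{whenever } f(u)=\sum_{k\in K}c_k(1-e^{-ku})\text{ satisfies }|f|\le1/\ell. \tag{10}$$
If $K^+=\emptyset$, Newman's inequality with $x=e^{-u}$ gives $|f(u)|\le\min\{1,11Uu\}$, which suffices.

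Otherwise, take the kernel $\kappa$ of Lemma A.1 and set
$$g(u)=\int_0^\infty f(u+h)\,\kappa(h)\,dh .$$
The kernel annihilates all exponentials indexed by $K^+$. So $g$ is a polynomial in $e^{-u}$ with exponents in $\{0\}\cup K^-$, and $|g|\le3$. Newman's inequality yields
$$|g(u)-g(0)|\le\min\{6,33Uu\}\le33\min\{1,Uu\}.$$
Since $|f(h)|\le(Lh)^\lambda$, we also have $|g(0)|\le5(L/D)^\lambda$. Finally, extend $\rho$ by zero to negative arguments. For every $h>0$,
$$\Big|\int_0^\infty\big(f(u)-f(u+h)\big)\rho(u)\,du\Big|\le\int_0^\infty|\rho(u)-\rho(u-h)|\,du\le Vh .$$
As $\int\kappa=1$, this implies $|\int(f-g)\rho|\le V\int h|\kappa(h)|\,dh\le5V/D$. Writing $f=(g-g(0))+(f-g)+g(0)$ now gives the three terms of (9), and (10) follows.

Let $\mathcal B\subseteq\mathbb R^K$ be the set of records of all finite sums $\sum_i\gamma_i\ell(u_i)t_{u_i}$ with $\sum_i|\gamma_i|\le1$. This set is convex and symmetric. It spans $\mathbb R^K$, because the functions $1-e^{-ku}$ are linearly independent. It therefore contains a neighbourhood of the origin, and $\overline{\mathcal B}\subseteq2\mathcal B$.

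By Lemma 3.3, (10) says that every linear functional bounded by $1$ on $\mathcal B$ is at most $B$ at the record of $w$. By the separation theorem, that record lies in $B\overline{\mathcal B}$. Hence
$$w\equiv\sum_i\gamma_i\,\ell(u_i)\,t_{u_i},\qquad\sum_i|\gamma_i|\le2B .$$
Split each $t_{u_i}$ into a difference of two members of $\mathcal C_\lambda$ by Lemma A.2. Collect the terms with positive coefficients into $w^+$, and the others into $-w^-$. The stated bounds follow from Lemma A.2 and from $\ell(u)\min\{1,(u/q)^\lambda\}\le\ell(q)$. ∎

## 4 Bounds for MHR Distributions

In this section $\lambda=0$, so $s=\ln(1/q)$ and $\sigma_m=\ln m+O(1)$. The set $M$ depends on $n$, which tends to infinity, possibly along a subsequence. All $o(1)$ terms are uniform over the distributions considered.

### 4.1 Upper Bounds

**Theorem 4.1.** *Suppose that the limits (2) exist and that the number $r$ in (3) is positive. Then*
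$$\limsup\mathrm{APX}(n,0,M)\le\frac1r,\qquad\limsup\mathrm{RAPX}(n,0,M)\le1+\ln\frac1r .$$

*Proof.* Call a size $m$ *known* if the record determines a number $\tilde\nu_m\in[(1-14/n^2)\nu_m,\nu_m]$.

We first find a known size $i\le n$ with $\sigma_i/\sigma_n\to\alpha$. If $\alpha=0$, take $i=1$. Otherwise let $x=\lfloor\min\{U,n\}/\ln n\rfloor$.

- If some $k\in K^-$ is at least $x$, take $i=k+1$. Here $x\le k\le\min\{U,n-1\}$.
- If there is no such $k$, then $I(x)\ge U/x\ge\ln n$. So $i=x+1$ is known by Lemma 3.4.

When $\beta<\infty$, we also find a known size $j>n$ with $\sigma_j/\sigma_n\to\beta$. Let $x=\lceil\max\{D,n\}\ln n\rceil$.

- If some $k\in K^+$ is at most $x$, take $j=k+1$. Here $\max\{D,n\}\le k\le x$.
- If there is no such $k$, then $I(x)\ge x/D\ge\ln n$. So $j=x+1$ is known.

Next we compute from the record a number $\hat\nu$ with
$$(r-o(1))\,\nu_n\le\hat\nu\le\nu_n. \tag{11}$$
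Lemma 3.2 gives $(\sigma_i/\sigma_n)\nu_n\le\nu_i\le\nu_n$. If $\alpha=1$ or $\beta=\infty$, then $r=\alpha$, and $\hat\nu=\tilde\nu_i$ works. Otherwise put
$$\hat\nu=\theta\tilde\nu_i+(1-\theta)\tilde\nu_j,\qquad\theta=\frac{\sigma_j-\sigma_n}{\sigma_j-\sigma_i}\longrightarrow\frac{\beta-1}{\beta-\alpha}.$$
The concavity in Lemma 3.2 gives $\hat\nu\le\nu_n$. Since $\nu_j\ge\nu_n$, we also have $\hat\nu/\nu_n\ge\theta\alpha+1-\theta-o(1)=r-o(1)$. This proves (11).

Let $c_n=1-\ln\ln n/\ln n$. By Lemma 3.1(3), each bidder accepts a price $p\le c_n\nu_n$ with probability at least $(\ln n)/n$. Such a price therefore sells with probability at least $1-1/n$. So the price $c_n\hat\nu$ earns at least $(r-o(1))\nu_n$. Since $\mathrm{Myerson}(F,n)\le\frac n{n-1}\nu_n$, the first claim follows.

For the second claim, fix $r'\in(0,r)$ and let $C=1+\ln(1/r')$. Let $Y$ have an atom of mass $1/C$ at $1$ and density $1/(Cy)$ on $(1,1/r']$. Then $\mathbb E[Y\,\mathbf 1\{Y\le y\}]=y/C$ for $y\in[1,1/r']$. For large $n$, (11) allows us to take $y=\nu_n/\hat\nu$. Hence the price $c_n\hat\nu Y$ earns at least $(1-1/n)c_n\nu_n/C$. Let $r'\to r$. ∎

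### 4.2 Lower Bounds

**Theorem 4.2.** *Suppose that the limits (2) exist. Then*
$$\liminf\mathrm{APX}(n,0,M)\ge\frac1r,\qquad\liminf\mathrm{RAPX}(n,0,M)\ge1+\ln\frac1r .$$
*If $r=0$, both ratios tend to infinity.*

*Proof.* There is nothing to prove if $r=1$, so assume $\alpha<1<\beta$.

*Two profiles.* Choose $\alpha<x_0<1<x_1<\beta$. Consider the function $\min\{x,1\}$, and the function obtained from it by replacing its graph over $[x_0,x_1]$ with the chord. At $x=1$ they take the values
$$1\qquad\text{and}\qquad1-\Big(\frac1{1-x_0}+\frac1{x_1-1}\Big)^{-1}.$$
Convolve both with the same smooth, even probability density of sufficiently small support. Call the results $\varphi_1$ and $\varphi_0$, respectively. They are smooth, concave, nondecreasing and 1-Lipschitz, and they vanish at $0$. They coincide outside a compact interval $[a,a']\subset(\alpha,\beta)$.

Put $z_i=\varphi_i(1)$. We can arrange that $0<z_0<z_1$ and that $z_1/z_0$ exceeds any prescribed number below $1/r$. These choices do not depend on $n$.

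*Making the records equal.* Let $w_i=\ln n\cdot\varphi_i(s/\ln n)\in\mathcal C_0$, and write $w=w_1-w_0=W(s)$. The first three derivatives of $W$ are bounded uniformly in $n\ge3$. By (8),
$$\rho(u)=\frac{(1-\tau)^2}\tau\,(W'-W'')\Big(\ln\frac1\tau\Big).$$
This vanishes unless $n^{-a'}\le\tau\le n^{-a}$. On that range $u\sim\tau$, $|\rho(u)|=O(1/u)$ and $|\rho'(u)|=O(1/u^2)$. Moreover $w(0)=0$. The right-hand side of (9) is therefore
$$O\big(Un^{-a}+n^{a'}/D\big)=o(1),$$
because $\alpha<a$ and $a'<\beta$.

Lemma 3.6 provides $w^\pm\in\mathcal C_0$ with $w^\pm\le o(1)\cdot(1+s)$, such that
$$v_0=w_0+w^++1-q\qquad\text{and}\qquad v_1=w_1+w^-+1-q$$
have the same record. For $z=(1-\theta)z_0+\theta z_1$ with $\theta\in[0,1]$, let $F_z$ have quantile function $(1-\theta)v_0+\theta v_1$. All the $F_z$ are continuous and MHR, and they share one record.

*Revenue.* Under $F_z$, the price with quantile $(\ln n)/n$ is at least $z\ln n-\ln\ln n$. It sells with probability at least $1-1/n$. Thus
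$$\mathrm{Myerson}(F_z,n)\ge(1-o(1))\,z\ln n .$$
Fix $\eta>0$. For large $n$ and all $z$, the quantile function of $F_z$ is at most
$$(1+\eta)\,z\ln n+2(s-\ln n)^+ .$$
Suppose that a price $p>(1+2\eta)z\ln n$ has quantile $q>0$. The last bound forces $s(q)-\ln n\ge\eta p/(2+4\eta)$. The revenue of $p$ is then at most $pnq\le pe^{-\eta p/(2+4\eta)}=O_\eta(1)$. Every other price earns at most $p$. Writing $y=p/((1+2\eta)\ln n)$, we obtain, uniformly in $p$ and $z$,
$$\frac{\mathrm{Price}(F_z,n,p)}{\mathrm{Myerson}(F_z,n)}\le(1+2\eta)\,\frac yz\,\mathbf 1\{y\le z\}+o(1). \tag{12}$$

A deterministic rule uses the same $y$ for every $z$. Take $z=z_0$ if $y>z_0$, and $z=z_1$ otherwise. Then (12) is at most $(1+2\eta)z_0/z_1+o(1)$.

Against a randomized rule, let $C=1+\ln(z_1/z_0)$. Draw $z$ with density $1/(Cz)$ on $[z_0,z_1)$ and an atom of mass $1/C$ at $z_1$. For $y\le z_1$,
$$\mathbb E_z\Big[\frac yz\mathbf 1\{y\le z\}\Big]=\frac{y}{C\max\{y,z_0\}}\le\frac1C,$$
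and the expectation is zero for $y>z_1$. The law of $y$ does not depend on $z$. So on some $F_z$ the rule earns at most a fraction $(1+2\eta)/C+o(1)$ of the optimum.

Both claims follow, since $\eta$ is arbitrary and $z_1/z_0$ can exceed any number below $1/r$. ∎

We have $r=1$ exactly when $\alpha=1$ or $\beta=1$. By passing to subsequences, Theorems 4.1 and 4.2 show that asymptotically optimal pricing for MHR distributions is possible **if and only if** $\min\{n/U,\,D/n\}\le n^{o(1)}$.

## 5 Bounds for λ-Regular Distributions

Fix $\lambda\in(0,1]$. By Lemma 3.2 and rounding, there is a constant $G_\lambda\ge1$ such that every $\lambda$-regular distribution satisfies
$$b(x)\le b(x')\le G_\lambda\,(x'/x)^\lambda\,b(x)\qquad(1\le x\le x'). \tag{13}$$
For $x\ge1$, Lemma 3.1(2) shows that each bidder accepts a price $p\le b(x)$ with probability at least $1/(\lceil x\rceil+1)\ge1/(3x)$. Hence
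$$\text{a price }p\le b(x)\text{ sells with probability at least }\tfrac14\min\{1,n/x\}. \tag{14}$$
We also use $\mathrm{Myerson}(F,n)\le b(n)$ and $b(2x)\le2b(x)$.

**Theorem 5.1.** *For $\lambda\in(0,1]$, $n\ge2$ and every finite nonempty $M$, with $A$ as in (4),*
$$\mathrm{APX}(n,\lambda,M)=O_\lambda(A),\qquad\mathrm{RAPX}(n,\lambda,M)=O_\lambda(1+\ln A).$$

*Proof.* The number $A$ is the smaller of $\max\{1,n/U\}^\lambda$ and $\max\{1,D/n\}^{\lambda/(1+\lambda)}$. It is finite because $M\ne\emptyset$.

*Case 1: $A=\max\{1,n/U\}^\lambda$.* If $U\le n$, let $S=K^-$. Otherwise let $S\subseteq K^-$ be a minimal set with $U_S>n$. Either way, $\min\{U,n\}\le U_S\le2n$. Post the price $P_S/4$. By Lemma 3.5 it lies in $[b(U_S)/20,\,b(U_S)]$, so by (14) it sells with probability at least $1/8$. By (13), $b(U_S)\ge b(n)/(G_\lambda A)$, which gives the claim.

*Case 2: $A=y^{\lambda/(1+\lambda)}$ with $y=\max\{1,D/n\}$.* If $D\ge n$, let $S=K^+$. Otherwise let $S\subseteq K^+$ be a minimal set with $D_S<n$. Either way, $n/2\le D_S\le yn$. Post $p=Q_S/(2G_\lambda A)$. Since $(y/A)^\lambda=A$, Lemma 3.5 and (13) give
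$$\frac{b(n)}{8G_\lambda A}\le p\le\frac{b(yn)}{G_\lambda A}\le b(An).$$
If $p\le b(n)$, the price sells with probability at least $1/4$. If $p>b(n)$, it still sells with probability at least $1/(4A)$. The revenue is $\Omega_\lambda(b(n)/A)$ in both situations.

*Random prices.* In Case 1, $b(U_S)/2\le b(n)\le G_\lambda A\,b(U_S)$. In Case 2, $b(D_S)/(G_\lambda A^2)\le b(n)\le2b(D_S)$, since $y^\lambda\le A^2$. By Lemma 3.5, the record thus determines an interval $[p_0,p_1]$ that contains $b(n)$ and has $p_1/p_0=O_\lambda(A^2)$. Choose uniformly among the $O_\lambda(1+\ln A)$ prices $2^ip_0$ in this interval. One of them lies in $(b(n)/2,b(n)]$, and it earns at least $b(n)/8$. ∎

A small example explains why larger markets come with a different exponent. Let $\lambda=1$ and $M=\{m\}$ with $m\gg n$, and put $a=\sqrt{m/n}$. The quantile function $1+1/(anq)$ and the constant $1+a$ have the same $\nu_m$. A price of at most $2$ loses a factor of order $a$ on the second. A price above $2$ earns at most $2/a$ on the first, whose optimal revenue is at least $1$. The next proof builds such a dilemma for arbitrary $M$.

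**Theorem 5.2.** *For $\lambda\in(0,1]$, $n\ge2$ and every finite nonempty $M$, with $A$ as in (4),*
$$\mathrm{APX}(n,\lambda,M)=\Omega_\lambda(A),\qquad\mathrm{RAPX}(n,\lambda,M)=\Omega_\lambda(1+\ln A).$$

*Proof.* Let $C=263/\lambda$. Both ratios are at least $1$, so we may assume $A\ge C$. Then (4) gives
$$A\,(U/n)^\lambda\le1,\qquad A\,(An/D)^\lambda\le1,\qquad An/D\le1. \tag{15}$$

*The perturbation.* Let
$$w(q)=A\big[(1+nq)^{-\lambda}-(1+n)^{-\lambda}\big].$$
We have $0\le w\le A$. The derivative $dw/ds=\lambda An\,(q/(1+nq))^{1+\lambda}$ is positive and decreases with $s$, so $w\in\mathcal C_\lambda$. For $R=qw$,
$$-R''(q)=\lambda An\,\frac{2+(1-\lambda)nq}{(1+nq)^{2+\lambda}},$$
which is positive and decreasing. By (8), $\rho$ decreases from $2\lambda An$ to $0$. Hence $V\le4An$.

The integral in (9) vanishes if $U=0$. For $U\ge1$ we use $w\le A(nq)^{-\lambda}$, together with Jensen's inequality in the form $\nu_m(q^{-\lambda})\le\nu_m(q^{-1})^\lambda=m^\lambda$. With (6) and (15), this gives
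$$\int_0^\infty\min\{1,Uu\}\,\rho(u)\,du\le\tfrac85\,\nu_{U+1}(w)\le\tfrac85\,A\Big(\frac{U+1}n\Big)^\lambda\le\tfrac{16}5 .$$
Take $L=An$. By (15), the three terms in (9) are at most $106$, $20$ and $5$. So Lemma 3.6 applies with $B=131$ and provides $w^+$ and $w^-$.

*The instances.* For $z\in[C,A]$, let $F_z$ have quantile function
$$v_z=\frac zA\,(w+w^-)+\Big(1-\frac zA\Big)w^++1-q .$$
These distributions are continuous and $\lambda$-regular, and they share one record. They satisfy
$$\frac zA\,w(q)\le v_z(q)\le z+C\max\{1,(Anq)^{-\lambda}\}. \tag{16}$$

*Revenue.* Pricing at the quantile $1/n$ shows that
$$\mathrm{Myerson}(F_z,n)\ge cz,\qquad\text{where } c=(1-1/e)(2^{-\lambda}-3^{-\lambda})>0 .$$
Suppose that a price $p>2z$ has quantile $q>0$. By (16), $\max\{1,(Anq)^{-\lambda}\}>p/(2C)>1$. Therefore $Anq\le(2C/p)^{1/\lambda}\le2C/p$. We conclude that
$$\mathrm{Price}(F_z,n,p)\le\begin{cases}p,&p\le2z,\\ 2C/A,&p>2z.\end{cases} \tag{17}$$

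A deterministic rule posts the same price $p$ on every $F_z$. If $p\le2C$, its ratio on $F_A$ is at least $cA/(2C)$. If $p>2C$, its ratio on $F_C$ is at least $cA/2$.

For randomized rules, take $z_j=2^jC$ for $0\le j<N$, where $N=1+\lfloor\log_2(A/C)\rfloor$. By (17), every price $p$ satisfies
$$\sum_{j}\frac{\mathrm{Price}(F_{z_j},n,p)}{z_j}\le\sum_{j:\,z_j\ge p/2}\frac p{z_j}+\sum_j\frac{2C}{Az_j}\le4+\frac4A\le8 .$$
The same bound holds in expectation for a random price. So for some $j$ the expected revenue is at most $8z_j/N$. The ratio on $F_{z_j}$ is then at least $cN/8=\Omega_\lambda(1+\ln A)$. ∎

### 5.1 Asymptotic Analysis

We finish by comparing with a seller who knows $F$. We need two facts from [12, Section 5]. First,
$$\lim_{n\to\infty}\ \sup_{F\ \lambda\text{-regular}}\frac{\mathrm{Myerson}(F,n)}{\sup_p\mathrm{Price}(F,n,p)}=\Lambda(\lambda),\qquad\frac1{\Lambda(\lambda)}=\sup_{0<c\le1}c\Big(1-e^{-(c\,\Gamma(2-\lambda))^{-1/\lambda}}\Big).$$
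Second, the proof given there supplies constants $c_{n,\lambda}\in[0,1]$ with $\mathrm{Price}(F,n,c_{n,\lambda}\nu_n)\ge(1/\Lambda(\lambda)-o(1))\,\nu_n$, uniformly over $\lambda$-regular $F$.

**Corollary 5.3.** *Fix $\lambda\in(0,1]$, let $M$ depend on $n$, and let $n\to\infty$. Then both $\mathrm{APX}(n,\lambda,M)$ and $\mathrm{RAPX}(n,\lambda,M)$*

1. *tend to infinity if $U/n+n/D\to0$;*
2. *stay bounded if $U/n+n/D$ is bounded away from $0$;*
3. *tend to $\Lambda(\lambda)$ if $U/n+n/D\to\infty$.*

*Proof.* The first two parts follow from Theorems 5.2 and 5.1. In the third, $I(n-1)=U/(n-1)+(n-1)/D\to\infty$. By Lemma 3.4, the price $c_{n,\lambda}\,\underline b(n-1)$ lies between $(1-o(1))c_{n,\lambda}\nu_n$ and $c_{n,\lambda}\nu_n$. Lowering a price cannot lower its probability of sale, so this price earns at least $(1/\Lambda(\lambda)-o(1))\nu_n$. Conversely, no rule does better than the best price for a known distribution. ∎

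## 6 Conclusion and Future Directions

The pricing rule of [12] uses the expected auction revenue at the right market size. We showed that the value of such information at other sizes is governed by the two sums in (1). The resulting bounds are asymptotically exact for MHR distributions, and tight up to constants for each $\lambda\in(0,1]$.

Several questions remain. The first is to find the exact ratio for $\lambda>0$ when $U/n+n/D$ is of constant order, where we expect finer features of $M$ to matter. The second concerns precision. Our lower bounds hold even for exact data, but our upper bounds rely on exactness, and the coefficients in Lemma 3.5 can be very large. It would be useful to have tight bounds for an arbitrary set $M$ when each revenue comes with its own error. Finally, one can ask whether market sizes still add up when several identical items are for sale.

## A Technical Lemmas

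**Lemma A.1.** *If $K^+\neq\emptyset$, there is a real function $\kappa$ on $(0,\infty)$ with*
$$\int\kappa=1,\qquad\int\kappa(h)e^{-kh}\,dh=0\quad(k\in K^+),$$
$$\int|\kappa|\le3,\qquad\int h^\theta|\kappa(h)|\,dh\le5D^{-\theta}\quad(0\le\theta\le1).$$

*Proof.* Note that $D\le k$ for all $k\in K^+$. The real rational function
$$\hat\kappa(\zeta)=\frac D{D+\zeta}\prod_{k\in K^+}\frac{k-\zeta}{k+\zeta}$$
vanishes at infinity and has all its poles in $(-\infty,-D]$. It is therefore the Laplace transform of a real exponential polynomial $\kappa$. Its values at $0$ and on $K^+$ give the two identities.

For $x\in[0,1]$ we have $\frac{1+x/2}{1-x/2}\le3^x$, because the logarithm of the left side is convex and equality holds at both ends. On the line $\operatorname{Re}\zeta=-D/2$ this gives
$$\prod_{k\in K^+}\Big|\frac{k-\zeta}{k+\zeta}\Big|\le\prod_{k\in K^+}\frac{k+D/2}{k-D/2}\le\prod_{k\in K^+}3^{D/k}=3 .$$
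By Plancherel's theorem,
$$\int_0^\infty\kappa(h)^2e^{Dh}\,dh\le\frac9{2\pi}\int_{-\infty}^\infty\frac{D^2}{D^2/4+y^2}\,dy=9D .$$
The Cauchy–Schwarz inequality now yields $\int h^\theta|\kappa|\le3\sqrt{\Gamma(1+2\theta)}\,D^{-\theta}$. Both bounds follow, since $\Gamma(1)=1$ and $\Gamma\le2$ on $[1,3]$. ∎

**Lemma A.2.** *For $\lambda\in[0,1]$ and $u>0$ we can write $t_u=t_u^+-t_u^-$ with $t_u^\pm\in\mathcal C_\lambda$ and*
$$t_u^\pm(q)\le\begin{cases}\lambda^{-1}\min\{1,(u/q)^\lambda\},&\lambda>0,\\ 1+\ln(1/q),&\lambda=0.\end{cases}$$

*Proof.* The derivative of $(1-q)/q$ with respect to $s$ is $q^{\lambda-1}$, which is nondecreasing in $s$. So, as a function of $s$, $t_u$ starts at $0$, is increasing and convex on $[0,s(\tau)]$, and is constant afterwards. Its largest slope is $\tau^\lambda/(1-\tau)$. Set
$$t_u^+=\frac{\tau^\lambda}{1-\tau}\min\{s,s(\tau)\},\qquad t_u^-=t_u^+-t_u .$$
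Both functions vanish at $s=0$ and have nonnegative, nonincreasing slopes. Hence they lie in $\mathcal C_\lambda$. Also $t_u^-\le t_u^+$.

Let $q'=\max\{q,\tau\}$. For $\lambda>0$ we have $1-(q')^\lambda\le1-q'\le1-\tau$ and $\tau\le u$. Therefore
$$t_u^+(q)=\frac1\lambda\Big(\frac\tau{q'}\Big)^\lambda\,\frac{1-(q')^\lambda}{1-\tau}\le\frac1\lambda\min\{1,(u/q)^\lambda\}.$$
For $\lambda=0$, the inequality $q'\ln(1/q')\le1-q'$ gives
$$t_u^+(q)\le\frac{\ln(1/q')}{1-q'}\le1+\ln\frac1{q'}\le1+\ln\frac1q .\qquad∎$$
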